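\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\veps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}

\title{Bayesian Posterior Approximation with Discrete Priors:\\
Sharp Bounds Uniformly in the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Priors in Bayesian inverse problems are often replaced by measures with finitely many atoms. The perturbation theory of Garbuno-I\~nigo, Helin, Hoffmann and Hosseini bounds the resulting posterior error, with constants that grow like $\exp(C/\sigma^2)$ as the noise level $\sigma$ decreases. We determine how far such bounds can be improved by choosing the atoms and weights well. Consider priors on the unit ball of $\R^d$, Gaussian noise, and a linear forward map with singular values $s_1\ge\dots\ge s_d\ge0$. In the worst case over priors, the number of atoms needed for Wasserstein accuracy $\veps$ at all data of norm at most $R$ is of order
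$\veps^{-1}\prod_{i=1}^{d-1}(\veps^{-1}+\sqrt{Rs_i}/\sigma)$.
The upper and lower bounds match without logarithmic factors, and the smallest singular value does not appear. For the nonlinear regression example of the cited work, with bounded priors and data, the optimal error with $N$ atoms is of order $\min\{1,N^{-1/d}+\sigma^{1-d}/N\}$, whereas equal weights can force exponentially many atoms. We also find the level of the evidence at which the dependence on the noise sets in, and show that the restriction to bounded data can be removed when $d=1$ but not when $d\ge2$.
\end{abstract}

\section{Introduction}

A Bayesian inverse problem (BIP) recovers an unknown parameter from noisy data by conditioning a prior measure \cite{Stuart}. When the prior comes from a training set, or has to be stored and sampled cheaply, it is often replaced by a discrete measure. This replacement is typically made once and reused for later measurements. The aim of this article is to find how many atoms the discrete prior needs if its posterior is to be accurate whichever data arrive.

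Let $B$ be the closed unit ball of $\R^d$ and $\PP(B)$ the set of Borel probability measures on it. We consider the model $y=G(u)+\xi$, with a forward map $G:\R^d\to\R^m$ and noise $\xi\sim\mathsf N(0,\sigma^2\Id)$. A \emph{prior} $\mu\in\PP(B)$ gives the \emph{posterior} $\nu^y$ and the \emph{evidence} $Z(y)$ through
\begin{equation}\label{eq:bayes}
\frac{\dd\nu^y}{\dd\mu}(u)=\frac{e^{-\Phi(u;y)}}{Z(y)},\qquad
Z(y):=\mu\big(e^{-\Phi(\cdot;y)}\big),\qquad
\Phi(u;y):=\frac{|G(u)-y|^2}{2\sigma^2},
\end{equation}
where $\mu(f)$ stands for $\int f\,\dd\mu$. A second prior $\mu_\ast$ gives $\nu^y_\ast$ and $Z_\ast(y)$ in the same way.

Sprungk \cite{Sprungk} proved that $\mu\mapsto\nu^y$ is locally Lipschitz in the Wasserstein distance $\W_1$. Garbuno-I\~nigo, Helin, Hoffmann and Hosseini \cite{GHHH} extended this to integral probability metrics (IPMs) adapted to the likelihood. Their first application \cite[Sec.~4.1]{GHHH} takes $G(u)=(\tanh u_1,\dots,\tanh u_d)$ and lets $\mu_\ast$ be the empirical measure of $N$ samples from $\mu$. For $d>4$ it gives
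\begin{equation}\label{eq:source}
\mathbb E\,\W_1(\nu^y,\nu_\ast^y)\le C(\mu)\,\frac{\sqrt d+|y|}{\sigma^2}\,
\exp\Big(\frac{2(d+|y|^2)}{\sigma^2}\Big)\big(N^{-1/d}+N^{-1/6}\big).
\end{equation}
The exponential factor bounds $1/(Z(y)Z_\ast(y))$, and those authors connect its growth to the brittleness of Bayesian inference \cite{OSS}. A similar factor appears in the later bounds of Hosseini and Huang \cite{HH} for generative priors. Cvetkovi\'c and Lie \cite{CL} prove lower bounds showing that sensitivity to a given perturbation does grow as the evidence decreases. These results do not say how large the error must be when the discrete prior is chosen as well as possible.

To pose this question, fix $0<p<\infty$. We call $\mu_\ast$ \emph{$\veps$-accurate for $\mu$} on a set of data if $\W_p(\nu^y,\nu^y_\ast)\le\veps$ for every $y$ in that set, and define
\[
\NN(\veps):=\min\left\{N\ \middle|\
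\begin{array}{l}\text{every }\mu\in\PP(B)\text{ has a prior with at most $N$ atoms}\\
\text{that is $\veps$-accurate for $\mu$ on }\{|y|\le R\}\end{array}\right\}.
\]
The atoms may lie anywhere in $\R^d$. They and their weights may depend on $\mu,G,\sigma,R$, but not on $y$. For linear $G$ with singular values $s_1\ge\dots\ge s_d\ge0$ we prove that
\begin{equation}\label{eq:main}
\NN(\veps)\asymp\frac1\veps\prod_{i=1}^{d-1}\Big(\frac1\veps+\frac{\sqrt{Rs_i}}{\sigma}\Big).
\end{equation}
When $G=0$ this is the classical quantization rate $\veps^{-d}$ \cite{GL}. When $G=\Id$, $R=1$ and $\veps$ is fixed, it is $\sigma^{1-d}$. This is fewer atoms than a grid at the resolution of the noise has, and fewer than are needed to approximate the evidence within a constant factor.

Two other lines of work are close to this question. The first approximates a Gaussian mixture, which is the function $Z$ up to normalization, by a finite mixture using moment matching \cite{GvdV,SG}. Sharp rates in $f$-divergences for $d=1$ are due to Ma, Wu and Yang \cite{MWY}. A routine use of that technique on cubes of side $\veps$ gives $\NN(\veps)\lesssim(\sigma^{-2}+\veps^{-1}\log\veps^{-1})^d$ for $G=\Id$ and $R=1$, so the power of $1/\sigma$ is $2d$ where the truth is $d-1$. The second line concerns coresets for softmax attention, which preserve one fixed expectation under all exponential tilts of size at most $\rho$. In our setting $\rho=Rs_1/\sigma^2$. The sizes in \cite{LAK,Cohen} grow like $e^{\rho}$, and the corresponding lower bound in \cite{LAK} needs the dimension to grow with $\rho$. The running time of attention in fixed dimension is studied in \cite{HC}. To our knowledge neither inequality in \eqref{eq:main} was known at small noise.

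\subsection{Main Contributions}

\begin{itemize}
\item Theorem~\ref{thm:main} establishes \eqref{eq:main} for every linear forward map and every $0<p<\infty$, with constants depending only on $d$ and $p$. The lower bound, Theorem~\ref{thm:lower}, applies to every choice of atoms and weights. It uses only that the posterior weight of an atom is a log-concave function of the data. The upper bound, Theorem~\ref{thm:upper}, matches moments for data near $O(1/\veps)$ hypersurfaces and treats all other data by monotonicity.

\item Section~\ref{sec:applications} draws consequences for the results of \cite{GHHH}. For their regression example with $R=1$, the best error with $N$ atoms is of order $\min\{1,N^{-1/d}+\sigma^{1-d}/N\}$, while exponential dependence on $\sigma^{-2}$ is unavoidable with equal weights (Section~\ref{sec:regression}). For $G=\Id$ and small noise, the number of atoms rises from $\veps^{-d}$ to $\veps^{-1}\sigma^{1-d}$ when data with $\log(1/Z(y))$ of order $\veps^2/\sigma^2$ are admitted (Section~\ref{sec:evidence}). For $d\ge2$, one fixed prior has no finite approximation that is accurate for all data (Section~\ref{sec:unbounded}).
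\end{itemize}

\subsection{Outline}
Section~\ref{sec:prelim} fixes notation and recalls the standard tools. Section~\ref{sec:theory} proves \eqref{eq:main}, and Section~\ref{sec:applications} contains the applications.

\section{Transport Distances and Exponential Tilts}\label{sec:prelim}

Unless stated otherwise, constants $C$ and those implied by $\lesssim$ and $\asymp$ depend only on $d$ and $p$. We write $|S|$ for the Lebesgue measure of a set, $B(c,r)$ for a closed ball, and $\vee,\wedge$ for maximum and minimum. Empty products equal one.

For compactly supported probability measures $\alpha,\beta$ on $\R^d$ and $0<p<\infty$, let
\[
\W_p(\alpha,\beta):=\Big(\min_{\pi}\int|u-v|^p\,\dd\pi(u,v)\Big)^{1/p},
\]
where $\pi$ runs over the couplings of $\alpha$ and $\beta$. This is nondecreasing in $p$. For $p\le1$ the cost $c(u,v)=|u-v|^p$ is a metric, and by Kantorovich--Rubinstein duality $\W_p^p$ is the IPM $\mathcal D(\cdot,\cdot;c)$ of \cite{GHHH}. If $\W_p(\alpha,\beta)\le\veps$, Markov's inequality shows that an optimal coupling satisfies
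\begin{equation}\label{eq:markov}
\pi\big(|u-v|>\delta^{-1/p}\veps\big)\le\delta\qquad\text{for all }\delta>0 .
\end{equation}

For upper bounds we use the usual multiscale coupling \cite{DSS,WB}. Given $\veps>0$ and $k\ge0$, let $\mathcal Q_k$ be the partition of $\R^d$ into the cubes $3^k\veps\,(z+[-\frac12,\frac12)^d)$, $z\in\Z^d$. These partitions are nested, and
\begin{equation}\label{eq:multiscale}
\W_p^p(\alpha,\beta)\le(\sqrt d\,\veps)^p\Big(1+\sum_{k\ge0}3^{p(k+1)}\sum_{Q\in\mathcal Q_k}|\alpha(Q)-\beta(Q)|\Big).
\end{equation}
To see this, match as much mass as possible within each cube of $\mathcal Q_0$, then within each cube of $\mathcal Q_1$, and so on. The mass left after level $k$ is at most the inner sum, and what is matched at level $k+1$ moves by at most $\sqrt d\,3^{k+1}\veps$. The process ends once the central cube contains both supports.

For a compactly supported probability measure $\eta$ and $\theta\in\R^d$, the \emph{tilt} $\eta^\theta$ is given by
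\[
\dd\eta^\theta(u):=e^{\theta\cdot u-\Lambda(\theta)}\,\dd\eta(u),\qquad
\Lambda(\theta):=\log\eta(e^{\theta\cdot u}).
\]
The mean and covariance of $\eta^\theta$ are $\nabla\Lambda(\theta)$ and $\nabla^2\Lambda(\theta)$, so $\Lambda$ is convex. We need two elementary properties.
\begin{enumerate}[label=(T\arabic*)]
\item If $v$ is an atom of $\eta$, then $\theta\mapsto\eta^\theta(\{v\})$ is log-concave. Hence its superlevel sets are convex.
\item If $\phi(u)$ is a nondecreasing function of $u_i$ alone, then $s\mapsto\eta^{\theta+se_i}(\phi)$ is nondecreasing, because its derivative is the covariance of $\phi$ and $u_i$. This is the monotone likelihood ratio property \cite{KR}.
\end{enumerate}
We also use two classical theorems.

\begin{proposition}[Richter \cite{Richter}; see also \cite{BT}]\label{prop:richter}
Let $f_1,\dots,f_n$ be integrable real functions on a measure space $(\Omega,\eta)$. There is a nonnegative combination $\eta_\ast$ of at most $n$ point masses in $\Omega$ with $\eta_\ast(f_i)=\eta(f_i)$ for all $i$.
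\end{proposition}

\begin{proposition}[John \cite{John}]\label{prop:john}
For every compact convex $U\subset\R^d$ with nonempty interior there are $z\in\R^d$ and a symmetric positive definite matrix $A$ with
$z+\frac1{2d}AB\subset U\subset z+\frac12AB$.
\end{proposition}

\section{Approximation Theory for Discrete Priors}\label{sec:theory}

We state the main theorem in Section~\ref{sec:linear} and reduce it to two statements about tilts. These are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}.

\subsection{Linear Forward Maps}\label{sec:linear}

For $\rho_1\ge\dots\ge\rho_d\ge0$ write
\[
\Theta(\rho):=\prod_{i=1}^d[-\rho_i,\rho_i],\qquad
\Psi(\veps,\rho):=\frac1\veps\prod_{i=1}^{d-1}\Big(\frac1\veps+\sqrt{\rho_i}\Big).
\]
Multiplying $\veps$ or $\rho$ by a constant changes $\Psi$ by at most a constant factor.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $0<p<\infty$. There are $\veps_0>0$ and $C<\infty$, depending only on $d$ and $p$, with the following property. Let $G:\R^d\to\R^m$ be linear, let $s_1\ge\dots\ge s_d\ge0$ be the eigenvalues of $(G^\top G)^{1/2}$, let $\sigma,R>0$, and put $\rho_i:=Rs_i/\sigma^2$. Then
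\[
C^{-1}\Psi(\veps,\rho)\le\NN(\veps)\le C\,\Psi(\veps,\rho)\qquad\text{for all }0<\veps\le\veps_0 .
\]
\end{theorem}

\begin{remark}
If $G$ observes $m$ of the $d$ coordinates and $R=1$, the theorem reads
\[
\NN(\veps)\asymp\veps^{-d}\,(1+\veps/\sigma)^{m\wedge(d-1)} .
\]
Each of the first $d-1$ observed coordinates multiplies the quantization rate by $1+\veps/\sigma$. Observing the last one costs only a constant factor.
\end{remark}

\begin{proof}
After a rotation, $G^\top G=\operatorname{diag}(s_i^2)$. Expanding the square in \eqref{eq:bayes} shows that $\nu^y$ and $\nu^y_\ast$ are the tilts of $\eta:=\nu^0$ and $\eta_\ast:=\nu_\ast^0$ by $\theta=G^\top y/\sigma^2$. The map $\mu\mapsto\nu^0$ is a bijection of the compactly supported probability measures and preserves null sets. We may therefore choose $\eta$ and $\eta_\ast$ in place of $\mu$ and $\mu_\ast$. As $y$ ranges over $\{|y|\le R\}$, the tilt $\theta$ ranges over the ellipsoid with semi-axes $\rho_i$, which contains $\Theta(\rho/\sqrt d)$ and is contained in $\Theta(\rho)$. The two bounds now follow from Theorems~\ref{thm:lower} and~\ref{thm:upper} below.
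\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is $\veps_0=\veps_0(d,p)>0$ such that for all $0<\veps\le\veps_0$ and $\rho_1\ge\dots\ge\rho_d\ge0$, some $\eta\in\PP(B)$ has the following property. If $\eta_\ast$ is a probability measure on $N$ points of $\R^d$ and
\[
\W_p(\eta^\theta,\eta_\ast^\theta)\le\veps\qquad\text{for all }\theta\in\Theta(\rho)\text{ with }\theta_d=0,
\]
then $N\gtrsim\Psi(\veps,\rho)$.
\end{theorem}

\begin{remark}
In the example, the untilted coordinates are spread over many points when $\theta$ lies in one of many separated balls. They collapse to one other point when $\theta$ lies in the annulus around such a ball. By (T1), an atom that carries weight on two of the balls also carries weight on their annuli, where it is not wanted.
\end{remark}

\begin{proof}
Let $k$ be the number of indices $i\le d-1$ with $\rho_i\ge\veps^{-2}$. It suffices to show that
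\begin{equation}\label{eq:lowergoal}
N\gtrsim\veps^{-(d-k)}\prod_{i\le k}\sqrt{\rho_i}.
\end{equation}
Set $\delta:=10^{-d}/8$, $\lambda:=\delta^{-1/p}$ and $h:=d^{-1/2}$, and write $u=(u',u'')\in\R^k\times\R^{d-k}$. Since $d-k\ge1$, for small $\veps_0$ we can choose points $z_0,z_1,\dots,z_n\in[-h,h]^{d-k}$ at mutual distances at least $3\lambda\veps$, with $n\gtrsim\veps^{-(d-k)}$.

If $k=0$, let $\eta$ be uniform on $z_1,\dots,z_n$. By \eqref{eq:markov} at $\theta=0$, at least $(1-\delta)n$ of these points have an atom of $\eta_\ast$ within distance $\lambda\veps$. These atoms are distinct, so \eqref{eq:lowergoal} holds. From now on $k\ge1$.

\emph{The measure.} Fix $L$ so that a standard Gaussian vector in $\R^k$ has norm less than $L$ with probability at least $1-\delta$. Let $H:=\prod_{i\le k}[-h\sqrt{\rho_i},h\sqrt{\rho_i}]$. Its sides have length at least $2h/\veps$. For small $\veps_0$ it therefore contains disjoint balls $B(c_l,6L)$, $l=1,\dots,M$, with $M\gtrsim\prod_{i\le k}\sqrt{\rho_i}$.

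Let $x$ be a standard Gaussian vector conditioned on $H$, and put $u_i:=x_i/\sqrt{\rho_i}$ for $i\le k$. Given $x$, let $u''$ be uniform on $\{z_1,\dots,z_n\}$ if $x\in\bigcup_lB(c_l,2L)$, and let $u''=z_0$ otherwise. The law $\eta$ of $u$ is supported in $[-h,h]^d\subset B$.

For $\tau\in H$ put $\theta(\tau):=(\sqrt{\rho_1}\tau_1,\dots,\sqrt{\rho_k}\tau_k,0,\dots,0)\in\Theta(\rho)$. Then $\theta(\tau)\cdot u=\tau\cdot x$. Under $\eta^{\theta(\tau)}$ the vector $x$ is thus $\mathsf N(\tau,\Id)$ conditioned on $H$, and the law of $u''$ given $x$ is unchanged. Define
\[
D_l:=B(c_l,L),\quad D_l':=\{\tau:3L\le|\tau-c_l|\le5L\},\quad D:=\bigcup_lD_l,\quad D':=\bigcup_lD'_l .
\]
For $\tau\in D\cup D'$ we have $B(\tau,L)\subset H$, so $|x-\tau|<L$ with probability at least $1-\delta$. Hence
\begin{equation}\label{eq:pattern}
\eta^{\theta(\tau)}(u''\ne z_0)\ge1-\delta\ \text{ on }D,\qquad
\eta^{\theta(\tau)}(u''\ne z_0)\le\delta\ \text{ on }D'.
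\end{equation}

\emph{Consequences of accuracy.} Let $v_1,\dots,v_N$ be the atoms of $\eta_\ast$ and $g_j(\tau):=\eta_\ast^{\theta(\tau)}(\{v_j\})$. The sets $J_a:=\{j:|v_j''-z_a|\le\lambda\veps\}$, $0\le a\le n$, are disjoint. Put $J:=J_1\cup\dots\cup J_n$. By \eqref{eq:markov} and \eqref{eq:pattern},
\begin{equation}\label{eq:onDprime}
\sum_{j\in J}g_j\le2\delta\qquad\text{on }D'.
\end{equation}
For $\tau\in D$ and $a\ge1$, let $q_a$ be the probability, under an optimal coupling, that $u''=z_a$ and $|u-v|\le\lambda\veps$. Then $\sum_{a\ge1}q_a\ge1-2\delta$, and
$q_a\le\frac1n\wedge\sum_{j\in J_a}g_j\le\sum_{j\in J_a}(g_j\wedge\frac1n)$. Therefore
\begin{equation}\label{eq:onD}
\sum_{j\in J}\Big(g_j\wedge\frac1n\Big)\ge1-2\delta\qquad\text{on }D.
\end{equation}

\emph{Convexity.} We claim that every convex $S\subset\R^k$ satisfies
\begin{equation}\label{eq:convex}
|S\cap D|\le|D_1|+2^k|S\cap D'| .
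\end{equation}
This is clear if $S$ meets at most one of the balls $D_l$. Otherwise let $D_l$ be any ball that $S$ meets. As $S$ also meets another one, it contains a point $\tau_0$ with $|\tau_0-c_l|=8L$. The map $\tau\mapsto(\tau+\tau_0)/2$ sends $S\cap D_l$ into $S\cap D_l'$, so $|S\cap D_l|\le2^k|S\cap D_l'|$. Summing over $l$ proves the claim.

By (T1) we may apply \eqref{eq:convex} to $S=\{g_j>t\}$. Integrating over $0<t<1/n$ gives
\[
\int_D\Big(g_j\wedge\frac1n\Big)\dd\tau\le\frac{|D_1|}n+2^k\int_{D'}g_j\,\dd\tau .
\]
Sum over $j\in J$, and use \eqref{eq:onDprime}, \eqref{eq:onD}, $|D|=M|D_1|$ and $|D'|\le5^kM|D_1|$. The result is
$(1-2\delta)M\le N/n+2\delta\,10^kM$.
By the choice of $\delta$ we get $N\ge nM/2$, which is \eqref{eq:lowergoal}.
\end{proof}

\subsection{The Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\eta\in\PP(B)$, let $\Omega\subset B$ be a Borel set with $\eta(\Omega)=1$, let $0<\veps\le1$, and let $\rho_1\ge\dots\ge\rho_d\ge0$. There is a probability measure $\eta_\ast$ on at most $C\,\Psi(\veps,\rho)$ points of $\Omega$ such that
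\[
\W_p(\eta^\theta,\eta_\ast^\theta)\le\veps\qquad\text{for all }\theta\in\Theta(\rho).
\]
\end{theorem}

\begin{remark}
(i) If the prior is the empirical measure of a training set, the theorem selects a reweighted subset whose size does not depend on the size of that set.

(ii) The proofs in \cite{GHHH,Sprungk} compare $Z_\ast$ with $Z$, and the present bound cannot be reached by keeping these comparable. Indeed, let $G=\Id$, let $\sigma\le\frac12$ and let $\mu$ be uniform on $B$, so that $Z\asymp\sigma^d$ on $B$. If $Z_\ast\asymp Z$ on $B$, then for $|y|\le\frac12$ and each $i$,
\[
\nu_\ast^y\big(e^{\pm(u_i-y_i)/\sigma}\big)=e^{1/2}Z_\ast(y\pm\sigma e_i)/Z_\ast(y)\lesssim1 .
\]
There is then an atom within $C\sigma$ of every such $y$, which requires $N\gtrsim\sigma^{-d}$.
\end{remark}

The proof rests on two lemmas, which we state here and prove afterwards. The first covers the set of tilts by ellipsoidal cells on which $\Lambda$ is nearly affine. It is a version for convex functions of the economic cap covering of Ewald, Larman and Rogers \cite{ELR} and B\'ar\'any and Larman \cite{BL}; see \cite{AAFM} for volume-sensitive counts of caps. The added quadratic plays the role of the rounding step in Dudley's approximation of convex bodies \cite{Dudley}.

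\begin{lemma}\label{lem:cover}
Let $\eta\in\PP(B)$ and $\rho_1\ge\dots\ge\rho_d\ge1$, and set $F(\theta):=\Lambda(\theta)+\sum_i\theta_i^2/(2\rho_i)$. There are finitely many points $\theta_j\in\Theta(2\rho)$ and symmetric positive definite matrices $A_j$, with eigenvalues $a_{j,1}\le\dots\le a_{j,d}$, such that:
\begin{enumerate}[label=(\roman*)]
\item the cells $M_j:=\{\theta_j+t:|A_jt|\le\frac18\}$ cover $\Theta(2\rho)$;
\item $\Lambda(\theta_j+t)-\Lambda(\theta_j)-t\cdot\nabla\Lambda(\theta_j)\le1$ whenever $|A_jt|\le1$;
\item $|\nabla F(\theta)-\nabla F(\theta_j)|\le a_{j,d}$ for $\theta\in M_j$;
\item $a_{j,i}\ge\rho_i^{-1/2}$ for all $i,j$;
\item $\sum_j\det A_j\le C$.
\end{enumerate}
\end{lemma}

The second lemma treats one cell by moment matching, as in \cite{GvdV}. The degree is allowed to grow with the size of the cubes, which avoids logarithmic losses.

\begin{lemma}\label{lem:local}
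Let $p\ge1$ be an integer and $\veps>0$. Let $A$ be symmetric positive definite with eigenvalues $a_1\le\dots\le a_d$. Let $P$ be a compactly supported probability measure on $\R^d$ with $P(e^{t\cdot x})\le e$ whenever $|At|\le1$. There is a family $\mathcal F$ of at most
\[
2+C\,\frac{a_d}\veps\prod_{i<d}\Big(1+\frac{a_i}\veps\Big)
\]
locally bounded Borel functions with the following property. If $P_\ast$ is a compactly supported finite positive measure with $P_\ast(f)=P(f)$ for all $f\in\mathcal F$, then
$\W_p(P^t,P_\ast^t)\le C\veps$ whenever $|At|\le\frac18$. For such $t$ we also have $P^t(|x|^p)^{1/p}\le Ca_d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $p\ge1$ is an integer. It is enough to obtain accuracy $C\veps$, since we can then rescale $\veps$. We may also replace $\rho_i$ by $\rho_i\vee\veps^{-2}$, which enlarges $\Theta(\rho)$ and changes $\Psi$ by a constant factor. So assume $\sqrt{\rho_i}\ge1/\veps$ for all $i$.

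Take the cells of Lemma~\ref{lem:cover}. Put $b_j:=\nabla\Lambda(\theta_j)$, and let $P_j$ be the law of $u-b_j$ under $\eta^{\theta_j}$. By part (ii), Lemma~\ref{lem:local} applies to $(P_j,A_j)$ and gives a family $\mathcal F_j$. Part (iv) gives $1+a_{j,i}/\veps\le2a_{j,i}\sqrt{\rho_i}$, so by part (v),
\begin{equation}\label{eq:count}
\sum_j\frac{a_{j,d}}\veps\prod_{i<d}\Big(1+\frac{a_{j,i}}\veps\Big)
\le\frac{2^{d-1}}\veps\prod_{i<d}\sqrt{\rho_i}\ \sum_j\det A_j\lesssim\Psi(\veps,\rho).
\end{equation}

\emph{Selecting cells.} There may be too many cells to impose even one condition on each. For $\zeta\in[0,\veps)^d$ consider the grid of hyperplanes
\[
\Gamma:=\{v\in\R^d:v_i\in\zeta_i+\veps\Z\text{ for some }i\}.
\]
Call $j$ \emph{active} if $\operatorname{dist}(\nabla F(\theta_j),\Gamma)\le a_{j,d}$. For uniformly random $\zeta$ this has probability at most $2d\,a_{j,d}/\veps$. By \eqref{eq:count} we can fix $\zeta$ so that at most $C\Psi(\veps,\rho)$ indices are active. Every point is within $\veps/2$ of $\Gamma$, so the definition and part (iii) give
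\begin{equation}\label{eq:inactive}
a_{j,d}<\veps/2\quad\text{and}\quad\nabla F(M_j)\cap\Gamma=\emptyset\qquad\text{for inactive }j.
\end{equation}

\emph{The measure $\eta_\ast$.} Apply Proposition~\ref{prop:richter} on $\Omega$ to the constant $1$ and the functions
\[
u\mapsto f(u-b_j)\,e^{\theta_j\cdot u-\Lambda(\theta_j)},\qquad j\text{ active},\quad f\in\mathcal F_j .
\]
By \eqref{eq:count} and the choice of $\zeta$, this gives a probability measure $\eta_\ast$ with at most $C\Psi(\veps,\rho)$ atoms. For active $j$, the image of $e^{\theta_j\cdot u-\Lambda(\theta_j)}\eta_\ast$ under $u\mapsto u-b_j$ agrees with $P_j$ on $\mathcal F_j$. Let $\mathcal M$ be the union of the active cells, a closed set. Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:onM}
\W_p(\eta^\theta,\eta_\ast^\theta)\le C\veps\qquad\text{for }\theta\in\mathcal M .
\end{equation}

\emph{The remaining tilts.} The inactive cells are closed, finite in number, and cover $\Theta(2\rho)\setminus\mathcal M$. Hence they cover its closure. On such a cell, \eqref{eq:inactive} and the last assertion of Lemma~\ref{lem:local} give $\W_p(\eta^\theta,\delta_{b_j})\le C\veps$. The mean $\nabla\Lambda(\theta)$ is then within $C\veps$ of $b_j$, and so
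\begin{equation}\label{eq:point}
\W_p\big(\eta^\theta,\delta_{\nabla\Lambda(\theta)}\big)\le C\veps\qquad\text{for }\theta\in\overline{\Theta(2\rho)\setminus\mathcal M}.
\end{equation}
Fix $\theta\in\Theta(\rho)\setminus\mathcal M$. We show that $\eta_\ast^\theta$ is close to the same point mass.

Fix a coordinate $i$. The function $g(s):=\partial_iF(\theta+se_i)$ has derivative at least $1/\rho_i$. So there is $s_0\in[0,\veps\rho_i]$ with $g(s_0)\in\zeta_i+\veps\Z$ and $g(s_0)-g(0)\le\veps$. The segment from $\theta$ to $\theta+s_0e_i$ lies in $\Theta(2\rho)$. By \eqref{eq:inactive} its endpoint is in no inactive cell, and hence is in $\mathcal M$. Let $\theta'$ be the first point of the segment that lies in $\mathcal M$. Both \eqref{eq:onM} and \eqref{eq:point} hold at $\theta'$, so
\[
\W_p\big(\eta_\ast^{\theta'},\delta_{\nabla\Lambda(\theta')}\big)\le C\veps .
\]
Moreover $0\le\partial_i\Lambda(\theta')-\partial_i\Lambda(\theta)\le g(s_0)-g(0)\le\veps$. Applying (T2) to $\eta_\ast$ gives
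\[
\eta_\ast^\theta\big((u_i-\partial_i\Lambda(\theta))_+^p\big)
\le\eta_\ast^{\theta'}\big((u_i-\partial_i\Lambda(\theta))_+^p\big)\le(C\veps)^p .
\]
Moving in the direction $-e_i$ bounds the negative part in the same way. Doing this for every $i$ yields $\W_p(\eta_\ast^\theta,\delta_{\nabla\Lambda(\theta)})\le C\veps$. With \eqref{eq:point} and \eqref{eq:onM}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Since $\eta^\theta$ is supported in $B$ and $\rho_i\ge1$, we have $\operatorname{diag}(1/\rho_i)\preceq\nabla^2F\preceq2\,\Id$. Let $F^\star$ be the Legendre transform of $F$, and put
\[
m_\theta:=\nabla F(\theta),\quad
\beta_\theta(t):=F(\theta+t)-F(\theta)-t\cdot m_\theta,\quad
I_\theta(v):=F(\theta)+F^\star(v)-\theta\cdot v .
\]
The functions $\beta_\theta$ and $I_\theta(m_\theta+\cdot)$ are nonnegative and convex, vanish at the origin, and are Legendre transforms of each other. The bounds on $\nabla^2F$ give $\frac14|x|^2\le I_\theta(m_\theta+x)\le\frac12\sum_i\rho_ix_i^2$. Hence the convex set $U_\theta:=\{I_\theta\le1\}$ satisfies
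\begin{equation}\label{eq:Ubounds}
m_\theta+E\subset U_\theta\subset m_\theta+2B,\qquad E:=\Big\{x:\sum_i\rho_ix_i^2\le1\Big\}.
\end{equation}
Choose $z_\theta$ and $A_\theta$ for $U_\theta$ by Proposition~\ref{prop:john}. Then
\begin{equation}\label{eq:diff}
\tfrac1dA_\theta B\subset U_\theta-U_\theta\subset A_\theta B .
\end{equation}
In particular $\|A_\theta\|\le4d$ and $E\subset A_\theta B$. The latter says that $A_\theta^{-2}\preceq\operatorname{diag}(\rho_i)$, which gives (iv) for every $\theta$ by monotonicity of eigenvalues.

If $s\ge1$ and $I_\theta(v)\le s$, then $m_\theta+(v-m_\theta)/s\in U_\theta$ by convexity. Thus
\begin{equation}\label{eq:dilate}
v-v'\in sA_\theta B\qquad\text{whenever }s\ge1,\ I_\theta(v)\le s,\ I_\theta(v')\le s .
\end{equation}
Taking $v'=m_\theta$ gives $t\cdot(v-m_\theta)\le|A_\theta t|\,(1\vee I_\theta(v))$ for all $t$ and $v$. So for $|A_\theta t|\le1$,
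\[
\beta_\theta(t)=\sup_v\big[t\cdot(v-m_\theta)-I_\theta(v)\big]\le1 .
\]
This implies (ii), since $F-\Lambda$ is convex. Next let $|A_\theta t|\le\frac18$ and $v=m_{\theta+t}$. Then
\[
0=I_{\theta+t}(v)=I_\theta(v)-t\cdot(v-m_\theta)+\beta_\theta(t),
\]
so $I_\theta(v)\le\frac18(1\vee I_\theta(v))$. Hence $v\in U_\theta$ and $v-m_\theta\in A_\theta B$, which gives (iii).

Choose points $\theta_1,\theta_2,\ldots\in\Theta(2\rho)$ in turn, each outside the cells of the earlier ones, and abbreviate $A_{\theta_j},z_{\theta_j},U_{\theta_j},I_{\theta_j}$ to $A_j,z_j,U_j,I_j$. Then
\begin{equation}\label{eq:separated}
|A_j(\theta_{j'}-\theta_j)|>\tfrac18\qquad\text{for }j<j'.
\end{equation}
The points are $1/(32d)$-separated, so the process stops, and at that time (i) holds.

To prove (v), we show that the sets $V_j:=z_j+\frac1{4d}A_jB$ have bounded overlap. Suppose $v\in V_j\cap V_k$. The function $\ell:=I_k-I_j$ is affine with gradient $\theta_j-\theta_k$. It satisfies $\ell(v)\le1$, and $\ell\ge-1$ on $U_j\supset v+\frac1{4d}A_jB$. Therefore
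\begin{equation}\label{eq:near}
|A_j(\theta_k-\theta_j)|\le8d .
\end{equation}
As $U_j-v\subset A_jB$, it follows that $\ell\le1+8d$ on $U_j$, and so $I_k\le10d$ on $U_j$. By \eqref{eq:diff} and \eqref{eq:dilate} we get $\frac1dA_jB\subset10d\,A_kB$, that is,
\begin{equation}\label{eq:comparable}
|A_jt|\le10d^2\,|A_kt|\qquad\text{for all }t .
\end{equation}
The same statements hold with $j$ and $k$ exchanged.

Now fix $v$ and an index $k$ with $v\in V_k$, and consider the points $A_k\theta_j$ for all $j$ with $v\in V_j$. By \eqref{eq:near} they lie in a ball of radius $8d$. By \eqref{eq:separated} and \eqref{eq:comparable} they are $1/(80d^2)$-separated. So there are at most $C$ of them. Finally, $|m_{\theta_j}|\le1+2\sqrt d$, so by \eqref{eq:Ubounds} every $V_j$ lies in $(3+2\sqrt d)B$. Hence $\sum_j|V_j|\le C$, which is (v).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $r(x):=|A^{-1}x|$ and $w:=e^{r/2}$. Let $T$ be a $\frac12$-net of the unit sphere with at most $5^d$ points. Then $r(x)\le2\max_{\tau\in T}A^{-1}\tau\cdot x$, so the hypothesis gives $P(w)\le5^de$.

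\emph{The family $\mathcal F$.} For $k\ge0$ set $n_k:=2p(k+1)$ and $S_k:=\{r\le4n_k\}$. Call the level $k$ \emph{fine} if $3^k\veps\le8n_ka_d$. Let $\mathcal F$ consist of $1$, $w$, and the functions $\mathbf 1_Q(x)\,x^\gamma$, where $k$ is fine, $Q\in\mathcal Q_k$ meets $S_k$, and $x^\gamma$ is a monomial of degree less than $n_k$.

The ellipsoid $S_k$ lies in a rotated box with sides $8n_ka_i$. Comparing volumes, the number of cubes used at a fine level $k$ is at most
\[
\prod_{i=1}^d\Big(2\sqrt d+\frac{8n_ka_i}{3^k\veps}\Big)
\lesssim n_k^d\,3^{-k}\,\frac{a_d}\veps\prod_{i<d}\Big(1+\frac{a_i}\veps\Big),
\]
where fineness was used in the factor $i=d$. Each cube carries at most $n_k^d$ monomials, and $\sum_kn_k^{2d}3^{-k}\le C$. This proves the bound on the size of $\mathcal F$.

\emph{The error.} Let $|At|\le\frac18$, so that $|t\cdot x|\le r(x)/8$. Both $P$ and $P_\ast$ are probability measures, and $P_\ast(w)=P(w)$. By Jensen's inequality,
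\begin{equation}\label{eq:normalizers}
P(e^{t\cdot x})\ge1/P(e^{-t\cdot x})\ge1/P(w),\qquad\text{and likewise}\quad P_\ast(e^{t\cdot x})\ge1/P(w).
\end{equation}
Since $|x|^pe^{t\cdot x}\le Ca_d^p\,w(x)$, the last assertion of the lemma follows. We also have
\begin{equation}\label{eq:taylor}
\Big|e^{t\cdot x}-\sum_{l<n_k}\frac{(t\cdot x)^l}{l!}\Big|\le2^{-n_k}e^{2|t\cdot x|}\le2^{-n_k}w\ \text{ on }\R^d,
\qquad e^{t\cdot x}\le2^{-n_k}w\ \text{ off }S_k .
\end{equation}

Let $k$ be fine. On cubes that meet $S_k$, the Taylor polynomial has the same integral under $P$ and $P_\ast$, and we use the first bound in \eqref{eq:taylor}. On the other cubes we use the second. This gives
\[
\Delta_k:=\sum_{Q\in\mathcal Q_k}\big|(P-P_\ast)(\mathbf 1_Qe^{t\cdot x})\big|\le2^{1-n_k}P(w).
\]
The two normalizing constants differ by at most $\Delta_k$, so by \eqref{eq:normalizers},
\[
\sum_{Q\in\mathcal Q_k}|P^t(Q)-P_\ast^t(Q)|\le\frac{2\Delta_k}{P(e^{t\cdot x})}\le C\,2^{-n_k}.
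\]
If $k$ is not fine, then $S_k$ lies in the central cube of $\mathcal Q_k$. By \eqref{eq:normalizers} and \eqref{eq:taylor}, both $P^t$ and $P_\ast^t$ give mass at most $C2^{-n_k}$ to the complement of that cube. The last sum is therefore at most $C2^{-n_k}$ in this case too. Since $2^{-n_k}=4^{-p(k+1)}$, the bound \eqref{eq:multiscale} gives $\W_p(P^t,P_\ast^t)\le C\veps$.
\end{proof}

\section{Applications}\label{sec:applications}

Section~\ref{sec:regression} transfers the results to nonlinear forward maps and compares them with \eqref{eq:source}. Section~\ref{sec:evidence} identifies which data are responsible for the dependence on $\sigma$. Section~\ref{sec:unbounded} treats the case $R=\infty$.

\subsection{Nonlinear Regression and Empirical Priors}\label{sec:regression}

\begin{corollary}\label{cor:nonlinear}
The following hold for all $\sigma,R>0$ and $0<\veps\le\veps_0$, with $\veps_0$ and the constants depending only on $d$, $p$ and $G$.
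\begin{enumerate}[label=(\roman*)]
\item If $G:\R^d\to\R^d$ is Lipschitz and its restriction to $B$ is injective with a Lipschitz inverse, then $\NN(\veps)\asymp\veps^{-1}(\veps^{-1}+\sqrt R/\sigma)^{d-1}$.
\item If $G:\R^d\to\R^m$ is Borel and bounded on $B$, then $\NN(\veps)\lesssim\veps^{-d}(\veps^{-1}+\sqrt R/\sigma)^{m}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By translation and scaling, Theorems~\ref{thm:lower} and~\ref{thm:upper} hold for any fixed ball in place of $B$. The pushforward $G_\sharp\nu^y$ is the tilt of $G_\sharp\nu^0$ by $y/\sigma^2$.

In case (i), $G(B)$ is compact, and it contains a ball by invariance of domain. For the upper bound, apply Theorem~\ref{thm:upper} to $G_\sharp\nu^0$ with $\Omega=G(B)$ and $\rho_i=R/\sigma^2$, and map the atoms back by the Lipschitz inverse. For the lower bound, choose $\mu$ so that $G_\sharp\nu^0$ is the measure of Theorem~\ref{thm:lower} on a ball inside $G(B)$, with $\rho_i=R/(\sqrt d\,\sigma^2)$. Pushing a competitor forward by $G$ does not increase its number of atoms, and multiplies its error by at most the Lipschitz constant.

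In case (ii), apply Theorem~\ref{thm:upper} in $\R^{m+d}$ to the image of $\nu^0$ under $u\mapsto(G(u),u)$. Take $\Omega$ to be the image of $B$, with $\rho_i=R/\sigma^2$ for $i\le m$ and $\rho_i=0$ otherwise. Then project onto the last $d$ coordinates.
\end{proof}

The map $G(u)=(\tanh u_1,\dots,\tanh u_d)$ of \cite[Sec.~4.1]{GHHH} satisfies (i). For $R=1$ we obtain $\NN(\veps)\asymp\veps^{-d}+\veps^{-1}\sigma^{1-d}$. Solving for $\veps$, and noting that one atom always achieves error $1$, gives
\begin{equation}\label{eq:rate}
\sup_{\mu\in\PP(B)}\ \inf_{\#\operatorname{supp}\mu_\ast\le N}\ \sup_{|y|\le1}\W_p(\nu^y,\nu_\ast^y)
\asymp1\wedge\Big(N^{-1/d}+\frac{\sigma^{1-d}}N\Big)
\end{equation}
for all $N\ge1$ and $\sigma>0$. Thus the exponential factor of \eqref{eq:source} becomes an additive term, which is negligible once $N\ge\sigma^{-d}$, and no discrete prior does better in the worst case.

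The freedom to choose weights is essential for \eqref{eq:rate}. For independent samples this is expected from the theory of importance sampling \cite{CD}. It remains so when the locations are optimized.

\begin{proposition}\label{prop:equal}
Let $G$ be the componentwise $\tanh$ and $p=1$. For all small $\sigma$ there is $\mu\in\PP(B)$ with two atoms such that every $\mu_\ast=\frac1N\sum_{j\le N}\delta_{v_j}$ that is $\frac1{200}$-accurate for $\mu$ on $\{|y|\le1\}$ has $N\ge\exp(1/(44\sigma^2))$. The points $v_j$ may repeat.
\end{proposition}

\begin{proof}
Push all measures forward by $2G$ and double the data. This gives the model with the identity map and noise level $s=2\sigma$, and the error is at most $\veps=\frac1{100}$. In these coordinates take $\mu\propto\delta_0+e^{-1/(4s^2)}\delta_{e_1}$, which is allowed because $e_1\in2G(B)$. At $y=te_1$ the posterior odds of $e_1$ against $0$ are $\exp((t-\frac34)/s^2)$. For small $s$, the posteriors at $t=1$ and $t=\frac58$ are therefore within $\veps$ of $\delta_{e_1}$ and $\delta_0$ respectively.

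Accuracy at $t=1$ forces an atom within $2\veps$ of $e_1$. Accuracy at $t=\frac58$ forces at least half of the posterior mass onto atoms within $4\veps$ of $0$. Comparing these weights at $t=\frac58$ gives
\[
N\exp\Big(-\frac{(5/8-4\veps)^2}{2s^2}\Big)\ge\exp\Big(-\frac{(3/8+2\veps)^2}{2s^2}\Big),
\]
and hence $N\ge\exp(1/(11s^2))$.
\end{proof}

\begin{remark}
The bound \eqref{eq:source} assumes only a third moment of $\mu$. Under that assumption no choice of weights gives a bound polynomial in $1/\sigma$. Take $d=1$, $q=e^{-1/(4\sigma^2)}$, $T=q^{-1/3}$ and $\mu=(1-q)\delta_0+q\,\mathrm{Unif}[T,2T]$, whose third moment is at most $8$. For $y=1$ and small $\sigma$, the posterior dominates $\frac12\mathrm{Unif}[T,2T]$. Its $\W_1$ distance from any measure with $N$ atoms is then at least a constant times $T/N=e^{1/(12\sigma^2)}/N$.
\end{remark}

\subsection{Data with Small Evidence}\label{sec:evidence}

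The constants in \cite{GHHH} deteriorate like negative powers of the evidence. For optimal discrete priors there is instead a threshold. Our example is built from
\[
\mu_\circ:=\tfrac12\delta_{e_d}+\tfrac12\mathrm{Unif}(\Sigma),\qquad\Sigma:=\{u\in B:u_d=0\}.
\]

\begin{theorem}\label{thm:evidence}
Let $G=\Id$, $d\ge2$ and $p=1$. There are $\kappa,\veps_0,C>0$, depending only on $d$, such that the following hold for $0<\veps\le\veps_0$ and $0<\sigma\le\kappa\veps$.
\begin{enumerate}[label=(\roman*)]
\item Every $\mu\in\PP(B)$ has a prior with at most $C\veps^{-d}$ atoms that is $\veps$-accurate on the set $\{y:Z(y)\ge\exp(-\kappa\veps^2/\sigma^2)\}$.
\item There is $\mu\in\PP(B)$, not depending on $\sigma$, such that every prior that is $\veps$-accurate on the set $\{y\in B:Z(y)\ge\veps^d\exp(-C\veps^2/\sigma^2)\}$ has at least $C^{-1}\veps^{-1}\sigma^{1-d}$ points in its support.
\end{enumerate}
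\end{theorem}

\begin{remark}
When $\sigma^2\le\veps^2/\log(1/\veps)$, the factor $\veps^d$ in (ii) can be absorbed into the exponential. The full cost in Theorem~\ref{thm:main} is then incurred while $\log(1/Z)$ changes by a constant factor. Admitting data in $B$ with still smaller evidence changes the worst-case count by at most a constant factor.
\end{remark}

\begin{proof}
(i) Since $\nu^y(e^{\Phi(\cdot;y)})=1/Z(y)$, Jensen's inequality gives
\[
\nu^y(|u-y|^2)\le2\sigma^2\log(1/Z(y))\le2\kappa\veps^2 .
\]
In particular $|y|\le2$ for small $\kappa$. Let $h:=\kappa\veps\ge\sigma$, and let $\mu_\ast$ be uniform on $h\Z^d\cap3B$. Some atom lies within $\sqrt d\,h/2$ of $y$. An atom $v$ with $|v-y|\ge\sqrt d\,h$ therefore has posterior weight at most $\exp(-3|v-y|^2/(8h^2))$. Summing over the lattice gives $\nu_\ast^y(|u-y|)\lesssim h$, with a constant independent of $\kappa$. For small $\kappa$, both posteriors are within $\veps/2$ of $\delta_y$.

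(ii) Put $\delta:=2^{-d-3}$ and $r:=4\veps/\delta$, and take $\veps_0$ so that $r\le\frac12$. The set $6r\Z^d\cap\frac12B$ has $M\asymp\veps^{-d}$ points, and $2M\le\veps^{-d}$. Let $\mu$ be the average, over $b$ in this set, of the images of $\mu_\circ$ under $u\mapsto b+ru$. Let $\mu_\ast$ be accurate as stated. We may assume that it is finitely supported.

Fix $b$ and apply $u\mapsto(u-b)/r$ to both parameters and data. The noise level becomes $s:=\sigma/r$, which is as small as we wish if $\kappa$ is small. The accuracy becomes $\delta/4$. For rescaled data $y\in B$, the copy $\mu_\circ$ contributes at least $\frac12e^{-2/s^2}$ to $MZ(y)$. The other copies contribute at most $\sum_{z\in\Z^d\setminus\{0\}}e^{-8|z|^2/s^2}$. So these data belong to the set in (ii) for a suitable $C$, and for small $s$ the other copies have posterior mass at most $\delta$.

Write $y=(y',y_d)$. For $|y'|\le\frac12$, the average of $e^{-|u'-y'|^2/(2s^2)}$ over $\Sigma$ is of order $s^{d-1}$. The posterior odds of $e_d$ against $\Sigma$ are therefore within a constant factor of $e^{\phi(y)}$, where
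\[
\phi(y):=\frac{2y_d-1-|y'|^2}{2s^2}-(d-1)\log s .
\]
For a large constant $L=L(d)$ define
\[
D:=\{|y'|\le\tfrac12,\ -2L\le\phi\le-L\},\qquad D':=\{|y'|\le\tfrac12,\ L\le\phi\le2L\}.
\]
Then $|D|=|D'|\asymp s^2$, and both sets lie in $B$ for small $s$. The posterior mass of $\Sigma$ is at least $1-2\delta$ on $D$ and at most $\delta$ on $D'$. Let $J$ index the atoms of $\mu_\ast$ within distance $\frac14$ of $\Sigma$, and let $g_j(y)$ be their posterior weights. The rest of the support of $\mu$ is at distance at least $1$ from $\Sigma$, so \eqref{eq:markov} gives
\begin{equation}\label{eq:shells}
\sum_{j\in J}g_j\ge1-3\delta\ \text{ on }D,\qquad\sum_{j\in J}g_j\le2\delta\ \text{ on }D'.
\end{equation}

We claim that every convex $S\subset\R^d$ satisfies
\begin{equation}\label{eq:convex2}
|S\cap D|\le Cs^{d+1}+2^{d-1}|S\cap D'| .
\end{equation}
We may assume that there is a point $z\in S\cap D$. Call $y\in S\cap D$ \emph{far} if $|y'-z'|^2>32Ls^2$. The other points of $S\cap D$ have total measure at most $Cs^{d+1}$. For far $y$,
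\[
\phi\Big(\frac{y+z}2\Big)=\frac{\phi(y)+\phi(z)}2+\frac{|y'-z'|^2}{8s^2}>2L .
\]
Consider a ray from $z$ that contains a far point, parameterized by the distance $t$ from $z$. Along it $\phi$ is a strictly concave quadratic whose maximum exceeds $2L$. Let $t_1<t_2<t_3<t_4$ be the points of its decreasing branch where $\phi$ equals $2L,L,-L,-2L$. By the last display, every far point of the ray has $t\in[t_3,t_4]$ and $t<2t_1$. The segment $[t_1,t_2]$ lies between $z$ and a far point, so it is contained in $S\cap D'$. Concavity gives $t_4-t_3\le t_2-t_1$. Hence the integral of $t^{d-1}$ over the far points of the ray is at most
\[
(2t_1)^{d-1}(t_2-t_1)\le2^{d-1}\int_{t_1}^{t_2}t^{d-1}\,\dd t .
\]
Integrating over directions proves \eqref{eq:convex2}.

By (T1), the bound \eqref{eq:convex2} applies to the superlevel sets of each $g_j$. Integrate over levels in $(0,1)$, sum over $j\in J$, and use \eqref{eq:shells}. This gives
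$(1-3\delta-2^d\delta)|D|\le Cs^{d+1}\,\#J$,
so $\#J\gtrsim s^{1-d}$. The sets $J$ belonging to different $b$ are disjoint. Thus $\mu_\ast$ has at least a constant times $M(r/\sigma)^{d-1}\asymp\veps^{-1}\sigma^{1-d}$ atoms.
\end{proof}

\subsection{Unbounded Data}\label{sec:unbounded}

For $d=1$ the right side of \eqref{eq:main} does not depend on $R$. For $d\ge2$ and $G\ne0$ it diverges with $R$, but the extremal prior could vary with $R$ as well. The next result shows that a single prior already causes the obstruction.

\begin{proposition}
Let $G=\Id$ and fix $\sigma>0$.
\begin{enumerate}[label=(\roman*)]
\item If $d=1$ and $0<\veps\le1$, every $\mu\in\PP(B)$ has a prior with at most $C/\veps$ atoms that is $\veps$-accurate on all of $\R$. The constant depends only on $p$.
\item If $d\ge2$ and $\mu=\mu_\circ$, every finitely supported $\mu_\ast$ satisfies $\sup_{y\in\R^d}\W_1(\nu^y,\nu_\ast^y)\ge1/\sqrt2$.
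\end{enumerate}
\end{proposition}

\begin{proof}
Put $\eta:=\nu^0$.

(i) Apply Theorem~\ref{thm:upper} with $\rho_1=1,2,\dots$. The resulting measures lie in $\PP(B)$ and have at most $C/\veps$ atoms. A subsequence converges weakly to a measure with the same properties. For each fixed $\theta$ the tilts converge weakly too, and hence in $\W_p$. The error bound therefore passes to the limit.

(ii) Let
\[
q(t):=\log\eta(\{e_d\})-\log\int_\Sigma e^{t(u_1-1)}\,\dd\eta,\qquad\theta(t):=te_1+(t-q(t))e_d .
\]
Then $\eta^{\theta(t)}$ gives mass $\frac12$ to $e_d$, and it converges to $\frac12(\delta_{e_1}+\delta_{e_d})$ as $t\to\infty$. We have $q(t)\to\infty$ because $e_1$ is not an atom of $\eta$, and $q(t)/t\to0$ because $e_1$ is in its support.

Now $\theta(t)\cdot v=t(v_1+v_d)-q(t)v_d$. The tilts of a finitely supported measure thus concentrate on the atoms that maximize $v_1+v_d$ and, among these, minimize $v_d$. All such atoms have the same pair $(v_1,v_d)$. After projecting onto these two coordinates, the approximate posteriors converge to a point mass. Every point mass is at $\W_1$ distance at least $1/\sqrt2$ from $\frac12(\delta_{(1,0)}+\delta_{(0,1)})$, and projection does not increase $\W_1$.
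\end{proof}

\section{Conclusion}

We determined, up to constants depending on $d$ and $p$, how many atoms a prior needs in order to reproduce the posteriors of a linear BIP with Gaussian noise for all bounded data. The same methods give the sharp count for bi-Lipschitz forward maps, including the regression example of \cite{GHHH}. The exponential dependence on the noise in that work is unavoidable for equally weighted priors and under moment assumptions alone. For bounded priors with free weights it reduces to the additive term $\sigma^{1-d}/N$, which cannot be improved.

Our results are for fixed dimension, and we have not optimized the dependence of the constants on $d$. Understanding that dependence would be a first step towards priors on function spaces. We also do not know the sharp count for general nonlinear forward maps, for which Corollary~\ref{cor:nonlinear}(ii) gives only an upper bound, or how efficiently the optimal priors can be computed.

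\end{document}
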